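# Enforcing Stochastic Privacy at Face Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Under stochastic privacy, an online service promises each user a bound on the probability that the user's data will be logged. Users cannot check this promise, because the probability depends on the provider's coins and on other people's data. We ask whether they can enforce it themselves, by each drawing one random number and withholding their data while that number exceeds a public threshold. We show that they can, at asymptotically no cost.

Consider polynomially many adaptively chosen analyses of $n$ users. Each may decide whom to log next from the data already logged. Suppose analysis $t$ logs any given group of $j$ users with probability at most $r_t\sigma^{j-1}$, so that $\sigma=1$ is the original definition. We give an online procedure that reproduces the joint distribution of all the analyses while every user enforces a lifetime risk of at most
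$$(1+\varepsilon)\sum_t r_t+\sigma\, n^{o(1)}/\varepsilon^2 .$$
The leading constant is optimal, and an assumption of this form is necessary. No assumption is made about a utility function or a distribution of the data.

## 1 Introduction

Online services improve by logging what their users do. Singla, Horvitz, Kamar and White (2014) proposed that a provider limit this logging by guaranteeing each user a *privacy risk*, an upper bound on the probability of being logged. Their system alternates between learning from logs and selecting further users, and it charges each phase against the user's tolerated risk. They named the accounting of risk over time as a direction for research.

All of this accounting is done by the provider. A logged user cannot tell a fair lottery from a rigged one. Independent sampling has no such defect, since users can toss the coins themselves. But it seems to give up the provider's ability to coordinate selections and to follow leads in the data.

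Earlier work embeds dependent selections into independent samples in three settings.

A random set is *$r$-spread* if it contains each $j$-set with probability at most $r^j$. The spread lemma (Alweiss et al. 2021; Frankston et al. 2021) embeds such a set in an independent sample. It multiplies the rate by a logarithm, which is too much when the lifetime risk is a constant such as one percent. Tran (2026) conjectures that successive spread sets can be absorbed at a constant-factor cost each, with a single logarithm overall. These couplings need the law of the set. For an adaptive analysis, that law depends on data the provider may not see.

Sample-based simulations of local algorithms (Fischer, Lachish and Vasudev 2015) extend to adaptive queries (Dall'Agnol, Gur and Lachish 2021; Goldberg, Gur and Saraogi 2026). They are designed for algorithms that make few queries.

Sequential couplings (Popov and Teixeira 2015; Haghtalab, Roughgarden and Shetty 2021) pay for the *conditional* probability of each step. They give nothing once a step is determined by the past.

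We remove the multiplicative loss altogether, for adaptive analyses of any length. Our contributions are:

- An online procedure under which users enforce the sum of their stated risks, with leading constant one, plus a one-time deposit.
- A recycling theorem. An analysis can be run inside an independent pool of users, and the pool can then be restored to its original law, independently of the result. The expected cost of restoring it is at most the analysis's own individual risk.
- Lower bounds showing that the leading term, the deposit and a bound on correlations are all needed.

## 2 Enforced Stochastic Privacy Overview

### System Component

Let $W$ be a population of $n\ge2$ users. User $w$ holds data $x_w$ from an arbitrary finite alphabet.

An *analysis* is a randomized procedure that logs distinct users one at a time, and then stops with an output. Every decision may depend on the data logged so far. We write $X$ for the ordered list of logged users and $S$ for the underlying set. The *transcript* consists of $X$, the data of $S$, and the output.

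The provider runs $T$ analyses, each chosen as a possibly randomized function of the earlier transcripts. If analysis $t$ logs $w$ with probability at most $r_{t,w}$, the accounting of Singla et al. gives $w$ the lifetime risk
$$1-\prod_{t\le T}(1-r_{t,w}).\tag{1}$$

### User Component

Each user draws an independent $E_w\sim\mathrm{Exp}(1)$, once. There are public thresholds $\theta_{1,w}\le\dots\le\theta_{T,w}$. At time $t$, the *panel* consists of the users with $E_w\le\theta_{t,w}$. They disclose $E_w$ and allow logging, and all other users refuse. Whatever the provider does, $w$ is ever logged with probability at most $1-e^{-\theta_{T,w}}$.

### The Enforcement Problem

A procedure *implements* the analyses on $x$ with error $\delta$ if two conditions hold.

1. It produces transcript $t$, or aborts, before seeing analysis $t+1$. It logs and lists only panel members.
2. The joint law of its transcripts is within total variation distance $\delta$ of the true joint law.

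Such a procedure preserves the expectation of every $[0,1]$-valued utility up to $\delta$. The goal is to make the thresholds small.

## 3 Sampling with Enforced Stochastic Privacy

### Desirable Properties

We want a procedure that handles data-dependent selection, allows steps determined by the past, and does not multiply the risk.

| Approach | Data-dependent selection | Determined steps | No multiplicative loss |
|---|---|---|---|
| Spread lemma | ✗ | ✓ | ✗ |
| Soft local times | ✓ | ✗ | ✓ |
| **Recycle** | ✓ | ✓ | ✓ |

A random subset of $W$ has *rate* $p$ if it contains each user independently with probability $p$.

We extend $E_w$ to a unit-rate Poisson process on $[0,\infty)$, the *tape* of $w$. The provider generates the points after $E_w$ itself. It consumes each tape from left to right and may log $w$ once it has met a point. It therefore suffices to keep the consumed length below $\theta_{t,w}$.

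### One Level: Exchange

Exchange has parameters $\lambda>0$ and $M,k\ge1$. Put $z=1-e^{-(M+1)\lambda}$. It uses the following independent objects:

- a multiset $V_0$ with $\mathrm{Poisson}(\lambda)$ *tokens* at each user;
- a unit-rate Poisson *clock* for each user and for the stop symbol $\bot$;
- a set $R$, whose rate is specified next.

Let $Z$ contain the users who have a token in $V_0$ or a clock point in $[0,M\lambda]$. Then $Z$ has rate $z$. Choose the rate of $R$ so that the *pool* $P=Z\cup R$ has rate $kz$. The data of $P$ are available for free.

> **Procedure 1: Exchange.** For $i=1,2,\dots$:
>
> 1. Let $\pi_i$ be the law on $W\cup\{\bot\}$ of the analysis's next move, given that it has logged $s_1,\dots,s_{i-1}$.
> 2. Advance each clock $v$ at speed $\pi_i(v)$ until one reaches a new point. Call its owner $y_i$ the *request*.
> 3. If $y_i$ is a user outside $Z$ who was not requested before, log that user and append $y_i$ to $X'$.
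> 4. Let $Q_i$ be $V_{i-1}$ plus a token at $y_i$. Set $Q_i(\bot)=\lambda$; no token is ever added or removed at $\bot$.
> 5. Draw $s_i$ with probability proportional to $\pi_i(s)Q_i(s)$. Let $V_i$ be $Q_i$ minus a token at $s_i$.
> 6. If $s_i=\bot$, stop with $X=(s_1,\dots,s_{i-1})$ and $V=V_i$.
>
> **Refill.** Let $\Lambda_w$ be the final position of clock $w$, and let $c_w=\min(\Lambda_w,M\lambda)$. Consume $c_w$ units of the tape of $w$. The new pool $P^+$ contains $w$ if $w\in R$, or $V(w)>0$, or clock $w$ has a point in $(c_w,M\lambda]$, or the tape just consumed has a point.

The clock race is the soft local time construction of Popov and Teixeira (2015). Steps 4 and 5 are a one-point version of the resampling of Mossel et al. (2022).

Every user $s_i$ lies in $Z$ or has been logged, so step 1 can be carried out. Conditioned on $P$, steps 1–6 form a new analysis with free access to the data of $P$. We call it the *reduced analysis*. Its list is $X'$, with underlying set $S'$.

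### The Full Procedure: Recycle

> **Procedure 2: Recycle.** Create independent pools $P_1,\dots,P_J$ from initial pieces of the tapes. For each arriving analysis $\mathcal M_0$:
>
> 1. For $\ell=1,\dots,J$, define $\mathcal M_\ell$ as the reduction of $\mathcal M_{\ell-1}$ by Exchange, conditioned on its pool being $P_\ell$.
> 2. Run $\mathcal M_J$, obtaining its list $X_J$. Abort if it tries to log anyone.
> 3. For $\ell=J,\dots,1$, sample the variables of level $\ell$ given $X_\ell$ and $P_1,\dots,P_\ell$. This yields $X_{\ell-1}$. Perform the refill to obtain $P_\ell^+$.
> 4. Sample the output of $\mathcal M_0$ given $X_0$, return the transcript, and replace every $P_\ell$ by $P_\ell^+$.

The conditional law of an analysis's coins, given what it has logged, does not depend on unseen data. Thus all these steps use only the data of pool members. Recycle also aborts if it would pass a threshold. Its parameters are given in Appendix A.

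## 4 Performance Analysis

### General Case

Individual risk alone cannot be enforced.

**Theorem 1.** *Suppose all users have final threshold $\theta$, and let $p=1-e^{-\theta}$.*

*(a) For $n=q^2$, some analysis has privacy risk $1/q$ on every input, yet reproducing its one-bit output with error $1/4$ requires $p\ge1-\ln(2q)/q$.*

*(b) If $T$ independent runs of an analysis are implemented with error $\delta$, then for every $A\subseteq W$,*
$$1-(1-\Pr[A\subseteq S])^T\le p^{|A|}+\delta .$$

*(c) For $n=q^2$, some analysis logs a $(1/q)$-spread set, yet implementing one run with error $1/2$ requires $\theta\ge(\ln q)/q$.*

### Weak Correlation Assumption

For singletons, part (b) shows that (1) cannot be beaten by more than $\delta$. For larger groups and $p+\delta\le1/2$, it gives $\Pr[A\subseteq S]\le2(p^{|A|}+\delta)/T$. This dictates the form of our assumption.

**Definition 1.** Let $r\le\sigma\le1$. An analysis is *$(r,\sigma)$-private* on $x$ if $\Pr[A\subseteq S]\le r\sigma^{|A|-1}$ for every nonempty $A\subseteq W$.

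Stochastic privacy as originally defined is $(r,1)$-privacy. The procedures Random, RandGreedy and SPGreedy of Singla et al. are $(r,r)$-private. A random walk of $B\le d$ visits on a $d$-regular contact graph, started at a uniform user, is $(B/n,B/d)$-private. The definition constrains only the final set, so individual steps may be deterministic.

### Performance Bounds

**Theorem 2.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is*
$$K=\exp\Big(O\big(\sqrt{\log(nT/\delta)\,\log\log(nT/\delta)}\big)\Big)$$
*with the following property. Fix $\sigma$ and numbers $r_{t,w}\le r_t\le\sigma$, and set*
$$\theta_{t,w}=\sum_{s\le t}r_{s,w}+\varepsilon\sum_{s\le t}r_s+\frac{K\sigma}{\varepsilon^2}.$$
*Suppose that, on $x$ and after every history, analysis $t$ is $(r_t,\sigma)$-private and logs each $w$ with probability at most $r_{t,w}$. Then a single procedure, which does not know $x$, implements the analyses with error $\delta$. The expected number of users it ever logs is at most $\sum_t\mathbb E|S_t|+nK\sigma/\varepsilon^2$, where $S_t$ is the set logged by analysis $t$.*

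Take $\varepsilon=\sigma^{1/3}$ and use $e^{-r}\ge1-r$ to obtain the following.

**Corollary.** *If $\sigma\le n^{-\Omega(1)}$, $T/\delta\le n^{O(1)}$ and $\sum_t r_t=O(1)$, then every user can enforce the lifetime risk (1) up to an additive $n^{-\Omega(1)}$.*

Thus, for a lifetime risk $p$, weak correlation with $\sigma\approx p$ is necessary up to the error $\delta$. With $\sigma\le p/n^{o(1)}$, for a suitable $n^{o(1)}$ factor, it suffices for enforcement at risk $(1+o(1))p$.

Theorem 2 rests on the following account of a single round. Here we let $\mathcal M_J$ log users instead of aborting, and we ignore thresholds. Write $F_w$ for the total refill of $w$ over all levels.

**Theorem 3.** *Start a round with independent pools of the prescribed rates. For every analysis and every $x$:*

*(i) The transcript has exactly the correct law. The new pools have the same joint law as the old ones and are independent of the transcript.*

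*(ii) $\mathbb E F_w\le\Pr[w\in S]$ for every $w$.*

*If the analysis is $(r,\sigma)$-private on $x$, then also:*

*(iii) $\Pr[X_J\ne\emptyset]\le\delta/(4T)$.*

*(iv) With probability at least $1-\delta/(4T)$ over the pools, every $w$ satisfies*
$$\mathbb E[F_w\mid P_1,\dots,P_J]\le\Pr[w\in S]+\tfrac{\varepsilon}{4}(r+\sigma/T).$$

The main difficulty is (iii), because one level may remove almost no logging. We show that it must then raise the entropy of the ordered list by a constant per logged user. A list holds only $O(\log n)$ entropy per entry, so this cannot continue for long. The proofs are in the appendices.

## 5 Discussion

Under a weak bound on correlations, the risk that a provider states is asymptotically the risk that users can enforce. This also bounds what the provider can learn. Up to error $\delta$, its whole record is a post-processing of one independent sample at about the stated lifetime risk. That holds whatever the dependence among users and whatever side information an observer has.

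The result is information-theoretic. Recycle computes exact conditional laws, and we claim neither polynomial running time nor practical constants.

The best deposit remains open. Theorem 1(c) forces $K=\Omega(\log n)$, while we obtain $n^{o(1)}$. For this reason we do not settle the conjecture of Tran (2026). We also do not know the best dependence on $\varepsilon$.

## Appendix A: Parameters

Let $L=c\ln(nT/\delta)$ for a sufficiently large absolute constant $c$, and let $\zeta=e^{-L}$. Set
$$M=e^{\sqrt{L\ln L}},\qquad I=\lceil11L\ln M\rceil,\qquad G=\lceil2\sqrt{L/\ln L}\rceil,\qquad J=GI.$$
The levels form $G$ phases of $I$ levels each. Phase $g=0,\dots,G-1$ uses $\rho=L^{2g}\sigma$ and $\lambda=e^3\rho$. Put
$$D=\sum_{\ell\le J}(M+1)\lambda_\ell,\qquad \eta=\frac{\varepsilon\sigma}{8DJ},\qquad \kappa=\frac{\eta}{200L},\qquad k=\Big(\frac{24eq}{\kappa}\Big)^2,$$
where $q$ is the least even integer with $q\ge4LI$. Both $D/\sigma$ and $\varepsilon^2k$ are $\exp(O(\sqrt{L\ln L}))$. We can therefore choose $K$ of the stated order so that
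$$K\sigma/\varepsilon^2\ge2kDL+\sigma+4DL/\varepsilon.\tag{2}$$

Two cases of Theorem 2 are immediate.

- If $\sigma<\delta/(nT)$, the analyses log nobody with probability at least $1-\delta$.
- If $2kD>1$, all thresholds exceed $L$. Everyone is then in the panel with probability at least $1-n\zeta$.

In both cases we run the analyses directly and abort on a refusal. Recycle and Theorem 3 concern the remaining case, in which $\sigma\ge\zeta$ and $kD\le1/2$.

Entropies are in nats. If $A$ is a random subset of a fixed set of size $u$, then
$$H(A)\le L\,\mathbb E|A|+u\zeta.\tag{3}$$
This is the cross-entropy bound against the law $\zeta^{|A|}/(1+\zeta)^u$. We apply it to lists by viewing them as sets of (position, symbol) pairs.

## Appendix B: Properties of Exchange

Fix $x$ and an analysis. Write $N=\mathbb E|S|$ and $\Delta=N-\mathbb E|S'|$, and let $O=\{w:\Lambda_w>M\lambda\}$. A request for a user is *early* if it uses a clock point in $[0,M\lambda]$. The *run* consists of $V_0$, all $y_i$ and $s_i$, and the durations of the races.

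**Lemma 1.**

*(a) $X$ has the law of the analysis's list. The pool $P^+$ has the law of $P$ and is independent of $X$.*

*(b) The expected number of early requests for $w$ equals $\mathbb Ec_w$, and $\mathbb Ec_w\le\Pr[w\in S]-\Pr[w\in S']$.*

*(c) There are sets $\bar V$ and $U$, of rates at most $\lambda$ and $M\lambda$, such that $(X,\Lambda)$, $\bar V$ and $U$ are independent and*
$$S'\subseteq\big(S\cup(O\cap\bar V)\big)\setminus Z,\qquad Z\subseteq S\cup\bar V\cup U.$$
*Moreover, $\mathbb E|S'\setminus S|\le\lambda\,\mathbb E|O|\le\Delta/M$.*

**Proof.** By memorylessness, $y_i\sim\pi_i$ given the past. The durations are independent $\mathrm{Exp}(1)$ variables, independent of the discrete variables. Given the run, the clocks beyond the positions $\Lambda_w$ are independent Poisson processes.

(a) Let $\nu$ be the law of $V_0$. Suppose that $V_{i-1}\sim\nu$ given $s_1,\dots,s_{i-1}$. Removing a token at user $y$ from $Q$ multiplies $\nu(Q)$ by $Q(y)/\lambda$. Hence the conditional probability of $(Q_i,y_i,s_i)=(Q,y,s)$ is
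$$\nu(Q)\,\frac{\pi_i(y)Q(y)\;\pi_i(s)Q(s)}{\lambda\,\langle\pi_i,Q\rangle}.\tag{4}$$
This also holds when $y$ or $s$ is $\bot$, because $Q(\bot)=\lambda$.

Expression (4) is symmetric in $y$ and $s$. So $(V_i,s_i)$ has the law of $(V_{i-1},y_i)$, namely $\nu\otimes\pi_i$. By induction, $X$ has the correct law, and $V\sim\nu$ is independent of $(X,\Lambda)$.

Given the run, the unused part of the clock window and the fresh tape have total length $M\lambda$. Together they contribute a set of rate $1-e^{-M\lambda}$, independent of the run and of $R$. This proves (a).

(b) The equality is optional stopping for the compensated Poisson clock. By (4), the expected number of all requests for $w$ is $\Pr[w\in S]$. If $w\in S'$, at least one of these requests is not early. This gives the inequality.

(c) Let $\bar V$ be the support of $V$. Let $U$ contain the users with a clock point in $(\Lambda_w,\Lambda_w+M\lambda]$. Independence was shown above.

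Every token, initial or added, is either removed or remains in $V$. So its owner lies in $S\cup\bar V$. A clock point in $[0,M\lambda]$ either caused a request or puts its owner in $U$. Also $S'\subseteq O\setminus Z$. These facts give the inclusions.

Finally, $M\lambda\,\mathbb E|O|\le\sum_w\mathbb Ec_w\le\Delta$. ∎

**Lemma 2.**
$$H(X'\mid P)\ge H(X)+H(S)-N\ln(e/\lambda)-11L\Delta-O(n^2\zeta).$$

**Proof.** Let $Y$ be the list of all requests. Let $Z^\circ$ be the set of users with a clock point in $[0,M\lambda]$. The list $X'$ is a function of $(Y,V_0,Z^\circ)$. The pool is a function of $(V_0,Z^\circ,R)$, with $R$ independent of everything else. Therefore
$$H(X'\mid P)\ge H(Y,X\mid V_0)-I(\text{run};Z^\circ)-H(Y\mid X')-H(S\mid Y)-H(X\mid S).\tag{5}$$
We have $H(X\mid S)=H(X)-H(S)$, and we bound the other terms in turn.

*The main term.* From the transition probabilities,
$$H(Y,X\mid V_0)=\mathbb E\sum_i\Big[\ln\frac1{\pi_i(y_i)}+\ln\frac1{\pi_i(s_i)}+\ln\frac{\langle\pi_i,Q_i\rangle}{\lambda}-\ln\frac{Q_i(s_i)}{\lambda}\Big].$$
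The first two summands each contribute $H(X)$.

By (4), the conditional law of $Q_i$ has density $\langle\pi_i,Q\rangle/\lambda$ with respect to $\nu$. So the third summand contributes a sum of relative entropies, which is nonnegative.

The last logarithm vanishes when $s_i=\bot$. Otherwise $Q_i(s_i)=1+V_i(s_i)$, and the logarithm has conditional mean at most $\ln(1/\lambda)+\lambda$. Thus
$$H(Y,X\mid V_0)\ge2H(X)-N\ln(e/\lambda).$$

*The mutual information.* Given the run, the coordinates of $Z^\circ$ are independent. We sum their relative entropies from the prior.

A user with an early request contributes $-\ln(1-e^{-M\lambda})\le L$. Any other user lies outside $Z^\circ$ with probability $e^{-(M\lambda-c_w)}$ instead of $e^{-M\lambda}$, and contributes at most $c_w$. By Lemma 1(b), $I(\text{run};Z^\circ)\le2L\Delta$.

*The two conditional entropies.* Call the tokens of $V_0$ old and the others new. Use any fixed rule to decide which token at $s_i$ is removed.

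A surviving new token came from an early request or sits in $O$. The expected number of such tokens is thus at most $\Delta+\lambda\mathbb E|O|\le2\Delta$. Since $\mathbb E|V|=\mathbb E|V_0|$, the expected number of old tokens removed is also at most $2\Delta$.

Hence $S$ and the set of requested users differ in at most $4\Delta$ elements on average. By (3), $H(S\mid Y)\le4L\Delta+n\zeta$.

The number of steps with $y_i=\bot\ne s_i$ is at most the number of old tokens removed. So its mean is at most $2\Delta$. By the symmetry of (4), this mean equals the probability that the last request is not $\bot$.

To recover $Y$ from $X'$, list the missing (position, symbol) pairs, omitting a final $\bot$. Add a flag if the last request is not $\bot$. This record has expected size at most $\Delta+2\Delta+2\Delta$. By (3), $H(Y\mid X')\le5L\Delta+O(n^2\zeta)$.

Substituting these bounds into (5) proves the lemma. ∎

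## Appendix C: Conditioning on the Pool

The next lemma shows that revealing $P$ barely changes the probabilities we track. Its proof follows the method of global hypercontractivity (Keevash et al. 2024; Keller, Lifshitz and Marcus 2023). We prove the version we need.

**Lemma 3.** *Let $g:2^W\to[0,1]$ satisfy $\mathbb E[g(Z)\mathbf 1\{A\subseteq Z\}]\le\alpha(4z)^{|A|}$ for all $A\subseteq W$. Suppose $\alpha\ge e^{-\beta}$ and $\beta\ge1$. Then $h=\mathbb E[g(Z)\mid P]$ satisfies*
$$\|h-\mathbb Eh\|_q\le\alpha(e^{10\kappa\beta}-1).$$

**Proof.** Let $\xi_w$ be independent centered Bernoulli variables with common variance $v$. For $f=\sum_Af_A\xi^A$, write $\partial_Af=\sum_{A'\supseteq A}f_{A'}\xi^{A'\setminus A}$. Write $f^{=d}$ for the part of degree $d$.

*Step 1: a moment bound.* Let $m\ge2$ be even, and let $a,b$ be vectors in a Hilbert space. We claim
$$\mathbb E\|a+\xi b/m\|^m\le(\|a\|^2+v\|b\|^2)^{m/2}+v\|b\|^m.$$
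Expand the left side in powers of $\xi$. The linear term has mean zero. For $j\ge2$ we have $|\mathbb E\xi^j|\le v$, and the coefficient of $\xi^j$ is at most
$$\frac{\|a\|^{m-j}\|b\|^j}{j!}\le\frac{\|a\|^{m-2}\|b\|^2+\|b\|^m}{j!}$$
in absolute value. Summing over $j$ proves the claim.

Induction on the number of variables now gives
$$\mathbb E\Big(\sum_Am^{-|A|}f_A\xi^A\Big)^m\le\sum_Av^{|A|}\|\partial_Af\|_2^m.$$
Indeed, fix the last variable, apply the inductive hypothesis, and apply the claim to each summand.

If $f$ is homogeneous of degree $d$, then $\sum_Av^{|A|}\|\partial_Af\|_2^2=2^d\|f\|_2^2$. For such $f$ it follows that
$$\|f\|_m\le(2m)^d\max_A\|\partial_Af\|_2.\tag{6}$$

*Step 2: the homogeneous parts of $g$.* Expand $g$ in $\xi_w=\mathbf 1\{w\in Z\}-z$. Then $|\partial_Ag|\le2^{|A|}$. Since $z\le1/2$,
$$\mathbb E|\partial_Ag|\le\sum_{A'\subseteq A}\mathbb E[g\mid Z\cap A=A']\le\alpha6^{|A|}.$$
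Interpolating, $\|\partial_Ag\|_{m/(m-1)}\le\alpha6^{|A|}e^{\beta/m}$.

Define
$$\omega_d=\max_A\frac{\|(\partial_Ag)^{=d}\|_2}{\alpha6^{|A|}},\qquad u_d=\big(2e(\beta/d+2)\big)^d,\qquad u_0=1.$$
Then $\omega_0\le1$, and $u_d$ increases with $d$.

For $d\ge1$, choose an even $m\in[\beta/d,\beta/d+2]$. For $f=(\partial_Ag)^{=d}$, apply Hölder's inequality and (6) to $\|f\|_2^2=\mathbb E[f\,\partial_Ag]$. This gives
$$\omega_d^2\le u_d\max_{0\le j\le d}6^j\omega_{d-j}.$$
By induction, $\omega_d\le6^du_d$. Hence $\|\partial_A(g^{=d})\|_2\le\alpha6^du_d$ for every $A$.

*Step 3: conditioning.* Given $P$, the set $Z$ keeps each member independently with probability $1/k$. So $h$ arises from $g$ by replacing $\xi_w$ with $(\mathbf 1\{w\in P\}-kz)/k$. The variance of $\mathbf 1\{w\in P\}$ is at most $k$ times that of $\xi_w$. Taking derivatives in the centered indicators of $P$, we get
$$\|\partial_A(h^{=d})\|_2\le k^{-d/2}\alpha6^du_d.$$
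By (6) and $\kappa=24eq/\sqrt k$,
$$\|h^{=d}\|_q\le\alpha\kappa^d(\beta/d+2)^d\le\alpha\Big(\frac{(2\kappa\beta)^d}{d!}+(4\kappa)^d\Big).$$
The sum over $d\ge1$ is at most $\alpha(e^{2\kappa\beta}-1+8\kappa)\le\alpha(e^{10\kappa\beta}-1)$. ∎

## Appendix D: Proof of Theorem 3

Write $S_\ell$ for the set underlying $X_\ell$, and $P_{\le\ell}$ for the first $\ell$ pools.

**Parts (i) and (ii).** We prove the following by downward induction on $\ell$. Given $P_{\le\ell}$, the list $X_\ell$ has the law prescribed by $\mathcal M_\ell$, and the new pools $P^+_{>\ell}$ have their product law independently of it.

This is trivial for $\ell=J$. Assume it for $\ell$. Level $\ell$ is sampled from $(P_{\le\ell},X_\ell)$ with fresh coins and fresh tape. So, given $P_{<\ell}$, its variables have the joint law of Procedure 1 and are independent of $P^+_{>\ell}$. Lemma 1(a) gives the statement for $\ell-1$.

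The case $\ell=0$ is (i). Summing Lemma 1(b) over the levels gives (ii).

We will also use the following consequence of the construction. Given $(P_{<\ell},X_{\ell-1})$, the variables of levels $1,\dots,\ell-1$ are independent of those of level $\ell$.

**Invariants, and part (iv).** Let $\gamma=\max(r/\sigma,1/T)$, so that $\zeta\le\gamma\le1$.

Within a phase that starts from $S_{\ell_0}$, define the *core* $C_\ell=S_{\ell_0}\cap\dots\cap S_\ell$. For $i=\ell-\ell_0$, put
$$a=e^{i/I}\rho,\qquad b=e^{i/I}(\rho+i\lambda).$$
Throughout the phase, $a\le e\rho$ and $b\le L^2\rho\le M\lambda$.

Let $F_{\ell,w}\le D$ be the refill of $w$ at levels $1,\dots,\ell$. We maintain two invariants. For disjoint $A_1,A_2$ that are not both empty,
$$\Pr[A_1\subseteq C_\ell,\ A_2\subseteq S_\ell\mid P_{\le\ell}]\le\gamma a^{|A_1|}b^{|A_2|}.\tag{7}$$
For every $w$,
$$\mathbb E[F_{\ell,w}+\mathbf 1\{w\in S_\ell\}\mid P_{\le\ell}]\le\Pr[w\in S_0]+2\ell\eta\gamma D.\tag{8}$$

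Both hold at $\ell=0$. Since $b\le L^2\rho$, invariant (7) at the end of a phase implies (7) at the start of the next, when the core is reset.

We claim that each level preserves the invariants except with probability $2\zeta$. Condition on earlier pools for which they hold. Use unprimed letters for the objects before the level and primed letters for those after it.

First we show, for $A_1,A_2$ as in (7) and any $A$, that
$$\Pr[A_1\subseteq C',\,A_2\subseteq S',\,A\subseteq Z]\le\gamma a^{|A_1|}(b+\lambda)^{|A_2|}\big(b+(M+1)\lambda\big)^{|A|}.\tag{9}$$
If $A$ meets $A_1\cup A_2$, the event is empty. Otherwise use Lemma 1(c). Assign each member of $A_2$ to $S$ or to $O\cap\bar V$. Assign each member of $A$ to $S$ or to $\bar V\cup U$. Then sum over assignments, using independence and (7).

One term needs care: the one in which $A_1$ is empty and nothing is assigned to $S$. In that term some $w\in A_2$ must lie in $O$, and
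$$\Pr[w\in O]\le\frac{\mathbb Ec_w}{M\lambda}\le\frac{\gamma b}{M\lambda}\le\gamma.$$
So this term also carries the factor $\gamma$, and (9) follows.

Since $b+(M+1)\lambda\le4z$, Lemma 3 applies to $g(Z)=\Pr[A_1\subseteq C',A_2\subseteq S'\mid Z]$. Take $\alpha=\gamma a^{|A_1|}(b+\lambda)^{|A_2|}$ and $\beta=2Lj$, where $j=|A_1|+|A_2|$. As $R$ is independent of everything else, $h$ is the probability of the same event given $P$.

The lemma gives $\|h\|_q\le\alpha e^{j/(2I)}$. By Markov's inequality,
$$\Pr[h>\alpha e^{j/I}]\le e^{-qj/(2I)}\le\zeta^{2j}.$$
There are at most $(2n)^j$ pairs of total size $j$. So (7) is preserved except with probability $\zeta$.

We turn to (8). By Lemma 1(b), averaging over the new pool gives
$$\mathbb E[F'_w+\mathbf 1\{w\in S'\}]\le\mathbb E[F_w+\mathbf 1\{w\in S\}]\le2\gamma\sigma.$$
Thus $F'_w/D\in[0,1]$ has mean at most $\gamma$. The pair $(F'_w,S)$ is independent of $(\bar V,U)$. The same expansion as before yields
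$$\mathbb E[(F'_w/D)\,\mathbf 1\{A\subseteq Z\}]\le\gamma(4z)^{|A|}.$$

Apply Lemma 3 with $\beta=2L$ to two functions:

- $\mathbb E[F'_w/D\mid Z]$, with $\alpha=\gamma$;
- $\Pr[w\in S'\mid Z]$, with $\alpha=\gamma(b+\lambda)\le\gamma D$.

In each case $\|h-\mathbb Eh\|_q\le\alpha\eta/5$. So $h\le\mathbb Eh+\alpha\eta$ except with probability $5^{-q}\le\zeta^2$. By a union bound over users, the left side of (8) grows by at most $2\eta\gamma D$, except with probability $\zeta$. This proves the claim.

The invariants therefore hold at all levels except with probability $2J\zeta\le\delta/(4T)$. Since
$$2J\eta\gamma D=\frac{\varepsilon\gamma\sigma}{4}\le\frac{\varepsilon}{4}\Big(r+\frac{\sigma}{T}\Big),$$
invariant (8) at $\ell=J$ proves (iv).

**Part (iii).** Average over the pools and define
$$N_\ell=\mathbb E|S_\ell|,\qquad \Phi_\ell=11LN_\ell-H(X_\ell\mid P_{\le\ell}).$$
By (3),
$$10LN_\ell-n^2\zeta\le\Phi_\ell\le11LN_\ell.\tag{10}$$
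Lemma 2, applied conditionally on $P_{\le\ell}$, gives
$$\Phi_{\ell+1}\le\Phi_\ell-\big[H(S_\ell\mid P_{\le\ell})-N_\ell\ln(e/\lambda)\big]+O(n^2\zeta).\tag{11}$$

Fix pools for which (7) holds. Then $\Pr[C=A]\le(e\rho)^{|A|}$ for all $A$, so $H(C)\ge\mathbb E|C|\ln(1/(e\rho))$. Also $H(S)\ge H(C)-H(S\setminus C)$, and
$$0\le\ln\frac1{e\rho}=1+\ln\frac e\lambda\le L.$$
Together with (3), these give
$$H(S)-\mathbb E|S|\ln(e/\lambda)\ge\mathbb E|S|-2L\,\mathbb E|S\setminus C|-n\zeta.$$
For the remaining pools, which have probability at most $2J\zeta$, the left side is at least $\mathbb E|S|-nL$.

Let $N_*$ be the value of $N_\ell$ at the start of the phase. Telescoping Lemma 1(c) gives $\mathbb E|S_\ell\setminus C_\ell|\le N_*/M$ throughout the phase. For $c$ large, the error terms total at most $\sqrt\zeta$. So (10) and (11) yield
$$\Phi_{\ell+1}\le\Big(1-\frac1{11L}\Big)\Phi_\ell+\frac{2LN_*}{M}+\sqrt\zeta.$$

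Iterate this over the $I\ge11L\ln M$ levels of the phase and use (10) again. The phase ends with
$$N_\ell\le\frac{3LN_*}{M}+2\sqrt\zeta\le\frac{N_*}{\sqrt M}+2\sqrt\zeta.$$
Since $M^{-G/2}\le\zeta$, after $G$ phases
$$\Pr[X_J\ne\emptyset]\le N_J\le n\zeta+4\sqrt\zeta\le\delta/(4T).\qquad∎$$

## Appendix E: Proof of Theorem 2

Consider the version of Recycle that never aborts. By Theorem 3(i) and induction on $t$, its transcripts have exactly the correct joint law. Moreover, the pools at the start of round $t$ are independent of the earlier transcripts and of the choice of analysis $t$. So Theorem 3 applies in every round.

Let $F^t_w\in[0,D]$ be the refill of $w$ in round $t$. Let $\mu^t_w$ be its conditional mean given the entire past, the current pools and analysis $t$. By parts (iii) and (iv), with probability at least $1-\delta/2$, every round has $X_J=\emptyset$ and
$$\mu^t_w\le r_{t,w}+\tfrac\varepsilon4(r_t+\sigma/T)\quad\text{for all }w.$$

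Put $u=\varepsilon/4$. By convexity of the exponential,
$$\exp\Big(\frac1D\sum_{s\le t}\big(uF^s_w-(e^u-1)\mu^s_w\big)\Big)$$
is a nonnegative supermartingale. Apply the maximal inequality and $e^u-1\le u(1+u)$. Except with probability $n\zeta\le\delta/2$, all $t$ and $w$ satisfy
$$\sum_{s\le t}F^s_w\le(1+u)\sum_{s\le t}\mu^s_w+\frac{DL}{u}.$$

Creating the pools consumes $\sum_\ell-\ln(1-kz_\ell)\le2kD$ units of each tape. On the two events above, the length consumed from the tape of $w$ through round $t$ is therefore at most
$$2kD+\sum_{s\le t}r_{s,w}+\varepsilon\sum_{s\le t}r_s+\sigma+\frac{4DL}{\varepsilon}.$$
By (2), this is at most $\theta_{t,w}$.

It remains to check that only panel members are logged. We have $S_{\ell-1}\subseteq P_\ell\cup S_\ell$. Each member of $P^+_\ell$ lies in $P_\ell\cup S_\ell$ or has a freshly consumed tape point. So while $X_J$ stays empty, every user who is pooled or listed has a point on the consumed part of their tape.

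Recycle thus agrees with the exact process with probability at least $1-\delta$.

Finally, the probability that $w$ is logged is at most the expected number of points on the consumed tape. By optional stopping, this equals the expected consumed length. By Theorem 3(ii), that is at most $2kD+\sum_t\Pr[w\in S_t]$, where $S_t$ is the set logged by analysis $t$. Summing over $w$ completes the proof. ∎

## Appendix F: Proof of Theorem 1

For (a) and (c), divide the users into $q$ groups of size $q$.

(a) The analysis logs one uniformly random group and outputs the parity of its bits. Draw a uniform secret bit. Independently give each group uniform bits whose parity is the secret.

A panel that contains no whole group is independent of the secret. Success with probability $3/4$ therefore requires $qp^q\ge1/2$. This gives $p\ge(2q)^{-1/q}\ge1-\ln(2q)/q$.

(b) The left side is the probability that some true run logs all of $A$. A simulated run can list all of $A$ only if $A$ lies in the panel, which has probability $p^{|A|}$.

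(c) The analysis logs one uniform member of each group, independently. The panel must meet every group with probability at least $1/2$. So $(1-e^{-\theta q})^q\ge1/2$, which forces $qe^{-\theta q}\le\ln2<1$. ∎
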